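# An Equational Theory With Finitary Unification Under Skolemization but Not Under Variable-Conditions or Raising

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a finitely axiomatized equational theory, given by the identities of an algebra with 16 elements, in which every solvable unification problem with constant restrictions has a most general solution. Hence unification with Skolem functions is finitary. Nevertheless, the equation $x=u\cup w$ under the prefix $\exists x\,\forall y\,\exists u\,\exists w$ has neither a finite nor a minimal complete set of unifiers if later substitutions must obey Wirth's updated variable-condition. The same holds for the second-order unifiers of its raised form. On the positive side, finitely many unifiers suffice for variable-conditions in all theories with the finite variant property modulo regular, finitary axioms.

## 1 Introduction

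This section explains the terms of the title and states the results, and § 2 fixes the notation. In § 3 we distinguish two versions of completeness for sets of unifiers and describe theories in which finite sets achieve both. Our theory is constructed in § 4, where we also show that it behaves well under Skolemization. The lower bounds follow in § 5. We conclude in § 6 and collect the proofs in § 7.

### 1.1 Skolemization, Variable-Conditions, and Raising

In a proof of $\exists x.\,\forall y.\,\exists u.\,\exists w.\,F$, the witnesses for $u$ and $w$ may mention $y$, but the witness for $x$ may not. There are three standard ways to enforce this.

1. *Skolemization* replaces $y$ with a term $h(x)$.
2. *Raising*, cf. Miller (1992), replaces $u$ and $w$ with $U(y)$ and $W(y)$ for function variables $U,W$, and forbids free occurrences of $y$ in substitutions.
3. A *variable-condition* records the pair $(x,y)$.

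Wirth (1998) bases sequent and tableau calculi on the third way, in a weak version and in a strong version that admits the liberalized δ-rule. When $x$ is instantiated with a term $t$, his calculi *update* the variable-condition: the ban on $y$ passes to all instantiable variables of $t$. Thus, of the Skolem term $h(t)$, they remember only which variables it contains. This keeps Skolem functions out of the signature and out of the answers.

### 1.2 Equational Theories

Wirth's theorems on soundness and preservation of solutions hold for any class of structures and any valid set of axioms. We may therefore build in an equational theory $T$ and close branches by $T$-unification. For proof search we then need a converse of preservation: closing one branch should not destroy the solutions needed by the others.

**Example 1.1.** Let $T=\{0\cdot v=0\}$, and consider $x=u\cdot w$ with the variable-condition $\{(x,y)\}$. The most general unifier is $\{x\mapsto u\cdot w\}$. Its update bans $y$ from $u$ and $w$, so the solution $\{x\mapsto0,\ u\mapsto0,\ w\mapsto y\}$ is lost. Skolemization keeps it, because $h(0\cdot h(0))=_Th(0)$.

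Here the loss is easily repaired by trying $\{x\mapsto 0,\ u\mapsto0\}$ as a second unifier.

### 1.3 Finitary Unification

Is a finite repair always possible when Skolemization gets by with finitely many unifiers? We show that it is possible for a large class of theories (Theorem 3.3), but not in general. In the theory of § 4, unification with Skolem functions is finitary (Theorem 4.5). Yet one equation with one recorded pair defeats both versions of variable-conditions, and raising as well (Theorem 5.4). No other sound way of updating helps (Lemma 5.5).

The closest earlier work is that of Baader & Schulz (1996), which builds on Schmidt-Schauß (1989). They show that free function symbols can be traded for *linear constant restrictions*, which are special variable-conditions. In their notion of completeness, however, the substitution applied after a unifier is unrestricted. Our result shows that this freedom is essential, even when a single most general solution always exists.

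Three other separations are known:

- Otop (2012) separates unification with free constants from unification with free function symbols.
- Higher-order patterns modulo associativity and commutativity need not have finite complete sets of unifiers, cf. Qian & Wang (1994) and Boudet & Contejean (1997). Their example applies a function variable to the same arguments in two different orders, which does not occur in the raised form of a first-order problem.
- Baader & Fernández Gil (2025) show that the unification type depends on the set of variables on which substitutions are compared. We keep the usual set.

We know of no earlier theory that separates Skolemization from variable-conditions in our sense.

## 2 Basic Notions, Notations, and Assumptions

Terms are built from a finite signature and two disjoint infinite sets $V_\gamma$ and $V_\delta$ of *γ-variables* and *δ-variables*. Unless stated otherwise, a substitution moves only finitely many variables, all of them γ-variables. Thus δ-variables act as free constants. We write $\sigma\eta$ for $\sigma$ followed by $\eta$, and we compose relations from left to right. The number of symbol occurrences in $t$ is $|t|$.

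A *theory* $T$ is a set of identities. We write $=_T$ for the congruence it generates, also on terms with additional free function symbols. A theory is *regular* if both sides of each identity contain the same variables.

**Definition 2.1 (Variable-Condition, Update; cf. Wirth (1998)).** A *variable-condition* is a set $R\subseteq V_\gamma\times V_\delta$, here always finite. For a substitution $\sigma$ let
$$E_\sigma:=\{(v,x)\mid v\in V_\gamma\text{ occurs in }x\sigma\},\qquad U_\sigma:=\{(y,x)\mid y\in V_\delta\text{ occurs in }x\sigma\},$$
where $x$ ranges over $V_\gamma$.

- $\sigma$ is a *weak $R$-substitution* if $U_\sigma\circ R$ is irreflexive. Its *weak update* is $E_\sigma\circ R$.
- $\sigma$ is a *strong $R$-substitution* if $U_\sigma\circ R$ is acyclic. Its *strong update* is $E_\sigma\circ R\circ(U_\sigma\circ R)^*$.

An *Instantiation step* applies an $R$-substitution to the whole proof tree and replaces $R$ with its update. Where we say neither "weak" nor "strong", either version may be used throughout.

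A *problem* consists of a finite set $G$ of equations, a variable-condition $R$, and a finite set $X\subseteq V_\gamma$ containing the γ-variables of $G$ and $R$. We write $Y$ for the set of δ-variables of $G$ and $R$. A *unifier* is an $R$-substitution $\sigma$ with $l\sigma=_Tr\sigma$ for all equations $l=r$ in $G$.

## 3 Two Versions of Completeness

**Definition 3.1 (Subsuming, Covering).** Let $\sigma$ and $\tau$ be unifiers of a problem, and let $R'$ be the update of $R$ by $\sigma$.

- $\sigma$ *subsumes* $\tau$ if there is a substitution $\eta$ with $x\sigma\eta=_Tx\tau$ for all $x\in X$.
- $\sigma$ *covers* $\tau$ if such an $\eta$ can be chosen to be an $R'$-substitution.

A set of unifiers is *complete* if its members subsume all unifiers. It is *update-complete* if its members cover all unifiers.

Covering is what the calculi need, because only $R'$-substitutions are available after the step with $\sigma$. Subsumption is enough for Skolemization, by the following result. Note that weak unifiers are exactly the solutions of what Baader & Schulz call problems with *constant restriction*. The restriction is *linear* if $R=\{(x,y)\in X\times Y\mid x<y\}$ for a linear ordering $<$ on $X\cup Y$.

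**Theorem 3.2 (Baader & Schulz (1996)).** *Let $T$ be a non-trivial one-sorted theory. If every problem with linear constant restriction has a finite complete set of weak unifiers, then $T$-unification with arbitrary free function symbols is finitary, i.e. always has finite complete sets of unifiers.*

Next we give a sufficient condition for finite update-complete sets. Its hypothesis (2) is the *finite variant property* of Comon-Lundh & Delaune (2005), stated for tuples.

**Theorem 3.3.** *Let $T$ be a theory. Let $T_0$ be a regular theory whose identities follow from $T$ and in which unification with free constants is finitary. Suppose that there is a map $t\mapsto t{\downarrow}$ on terms with the following properties.*

1. *It fixes variables and introduces no new ones. Moreover, $t{\downarrow}=_Tt$, and $t=_Tt'$ implies $t{\downarrow}=_{T_0}t'{\downarrow}$.*
2. *Every finite tuple $\bar t$ of terms has finitely many instances $\bar t\theta$ such that every instance $\bar t\tau$ satisfies $(\bar t\tau){\downarrow}=_{T_0}(\bar t\theta){\downarrow}\,\eta$ for one of them and some $\eta$. Here variables of both kinds may be instantiated.*

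*Then every problem has a finite update-complete set of unifiers.*

Taking $T=T_0$ and $t{\downarrow}=t$, this includes the empty theory and associativity with commutativity. Outside the regular case, finiteness may have a high price.

**Example 3.4.** In the theory of Example 1.1, take the equations $x_j=u_j\cdot w_j$ for $1\le j\le n$, and $R=\{x_1,\dots,x_n\}\times\{y\}$. The unifier $\{x_j\mapsto u_j\cdot w_j\}_j$ subsumes all others.

For $J\subseteq\{1,\dots,n\}$, let $\tau_J$ map $x_j,u_j,w_j$ to $0,0,y$ if $j\in J$, and map $x_j$ to $u_j\cdot w_j$ otherwise. Suppose that $\sigma$ covers $\tau_J$. For $j\notin J$ we clearly have $u_j\sigma\ne_T0$. For $j\in J$ we have $u_j\sigma=_T0$. Indeed, otherwise all variables of the normal form of $w_j\sigma$ under $0\cdot v\to0$ occur in $x_j\sigma$, so $w_j$ can no longer become $y$.

Thus $\sigma$ determines $J$, and an update-complete set has at least $2^n$ members.

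## 4 The Version With Skolemization

Our theory describes finite sets whose items are guarded by Boolean conditions. We add switches, which serve to merge several unifiers into one. It is convenient to begin with four sorts.

**Definition 4.1 (The Algebra $\mathcal C$).** The sorts are:

- $K=\{0,1\}$, for *switch values*;
- $B=\{0,1\}$, for *guards*;
- $I=\mathbb N$, for *items*;
- $S$, the finite sets of positive integers.

Each sort has a constant $0$, which denotes $\emptyset$ in $S$. The other operations are:

- the constant $1$ in $K$, the connectives $\neg,\wedge$ on $B$, and $\cup$ on $S$;
- the *guarded singleton* $\{i\}_b$ for $i\in I$ and $b\in B$, which is $\{i\}$ if $b=1$ and $i\neq0$, and $\emptyset$ otherwise;
- for each sort, the *switch* $[k](a,a')$ with $k\in K$, which is $a$ if $k=1$ and $a'$ if $k=0$.

We use $\vee$ as the usual abbreviation. A term is *plain* if it has no subterm of sort $K$.

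Note that a guard can be attached to a single item, but not to a set.

**Lemma 4.2 (Normal Forms).**

1. *A plain term of sort $B$ is a Boolean function of guard variables. A plain term of sort $I$ is a variable or $0$. A plain term of sort $S$ equals*
$$\bigcup_{s\in M}s\ \cup\ \bigcup_{i\in N}\{i\}_{p_i}$$
*for unique finite sets $M$ of set variables and $N$ of item variables, and unique non-zero Boolean functions $p_i$.*
2. *Terms of sort $K$ contain only variables of sort $K$. An assignment $\kappa$ to these variables turns each term $t$ into a plain term or switch value $t_\kappa$. Two terms are equal in $\mathcal C$ iff they are so under every $\kappa$. Conversely, every family $(t_\kappa)$ of one sort, indexed by the assignments to finitely many such variables, comes from a term.*
3. *The identities of $\mathcal C$ have a finite basis. They coincide with the identities of the subalgebra with $I=\{0,1\}$ and $S=\{\emptyset,\{1\}\}$.*

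To obtain a one-sorted theory, we pack the sorts into tuples, as in the matrix powers of universal algebra.

**Definition 4.3 (The Algebra $\mathcal A$).** The universe of $\mathcal A$ is $K\times B\times I\times S$, and $a^Q$ denotes the coordinate of $a$ for the sort $Q$. The operations are:

- $0=(0,0,0,\emptyset)$;
- $1$, $\neg$, $\wedge$, $\cup$, and $\{\cdot\}_\cdot$, which read the coordinates for their argument sorts, write the coordinate for their result sort, and set the other coordinates to $0$;
- $[k](a,a')$, which is $a$ if $k^K=1$ and $a'$ otherwise;
- $\langle a,b,c,d\rangle=(a^K,b^B,c^I,d^S)$.

For the rest of § 4 and in § 5, $T$ is the set of identities of $\mathcal A$. A one-sorted term $r$ has four coordinate terms $r^Q$ over $\mathcal C$, whose variables are the coordinates of the variables of $r$.

**Lemma 4.4.** *$T$ has a finite basis and is the set of identities of a subalgebra of $\mathcal A$ with 16 elements.*

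**Theorem 4.5.** *The following hold modulo $T$.*

1. *If a problem has a weak unifier, then it has one that subsumes all weak unifiers. Existence is decidable, and such a unifier can be computed.*
2. *Every problem has a finite complete set of strong unifiers.*
3. *Unification with arbitrary free function symbols, and in particular with Skolem functions, is finitary.*

The proof uses two familiar ideas. One is to merge solutions with new selector variables, as in Boolean unification, cf. Martin & Nipkow (1989). The other is to solve equations between unions with one new variable per admissible set of unknowns, cf. Baader & Büttner (1988).

## 5 The Versions Without Skolemization

All our lower bounds come from the problem
$$x=u\cup w,\qquad R=\{(x,y)\},\qquad X=\{x,u,w\}.\tag{$*$}$$
The weak and strong versions agree here. In both, $\sigma$ is an $R$-substitution iff $y$ does not occur in $x\sigma$. In both, the update bans $y$ from exactly the γ-variables of $x\sigma$.

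**Example 5.1.** The unifier $\{x\mapsto u\cup w\}$ subsumes all unifiers of $(*)$. For distinct variables $v_1,\dots,v_n$ other than $y$, let
$$q_n:=\{v_1\}_y\cup\dots\cup\{v_n\}_y .$$
Then
$$\tau_n:=\Big\{x\mapsto\bigcup_{j\le n}\{v_j\}_{\neg0},\quad u\mapsto q_n,\quad w\mapsto\bigcup_{j\le n}\{v_j\}_{\neg y}\Big\}$$
is a unifier. It puts all $n$ items into $u$ or all of them into $w$, depending on $y$. The union does not depend on $y$, although both of its parts do.

For raising we admit arbitrary second-order terms, not just patterns. An *instantiation* replaces γ-variables with terms and function variables with abstractions $\lambda\bar a.\,t$, and then β-reduces.

**Definition 5.2 (Raised Unifier).** A *raised unifier* of $(*)$ is a triple $(t_x,t_u,t_w)$ of terms, possibly containing function variables, such that $y$ does not occur in $t_x$ and $t_x=_Tt_u\cup t_w$. It stands for the solution $\{x\mapsto t_x,\ U\mapsto\lambda y.t_u,\ W\mapsto\lambda y.t_w\}$ of $x=U(y)\cup W(y)$.

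It *covers* the triples that are $T$-equal to one of its instances under an instantiation without free occurrences of $y$. A set of raised unifiers is *complete* if its members cover all raised unifiers.

The next lemma says that a unifier must provide in advance for each item that it will move between $u$ and $w$.

**Lemma 5.3.** *Let $t_x=_Tt_u\cup t_w$, where the terms may contain function variables. Let $\eta$ be an instantiation such that $y$ does not occur in $t_x\eta$, and $t_u\eta=_Tq_n$. Then $|t_u|\ge n$.*

**Theorem 5.4.** *Let $\mathcal S$ be an update-complete set of unifiers of $(*)$, or a complete set of raised unifiers of $(*)$. Then $\mathcal S$ keeps this property when any finite subset is deleted. In particular, $\mathcal S$ is neither finite nor minimal.*

One might suspect that the update of Definition 2.1 is merely too cautious. The following lemma rules this out.

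**Lemma 5.5 (Other Updates).** *Let $\sigma$ be a unifier of $(*)$. Let $R'$ be any variable-condition such that $x\sigma\eta$ is $T$-equal to a term without $y$ for every strong $R'$-substitution $\eta$. Then some unifier that is $T$-equal to $\sigma$ on $X$ has an update contained in $R'$.*

Thus no finite family of unifiers covers all solutions of $(*)$, whichever sound variable-conditions are attached to its members.

Finally, we describe the effect on proof trees. Let $\mathsf P$ be a predicate symbol, let $u_0$ stand for $0$, and consider
$$\forall v_1\dots\forall v_n.\ \exists x.\ \forall y.\ \exists w.\ \exists u_1\dots\exists u_n.\ \bigwedge_{j=1}^n\Big(\mathsf P(x,u_j)\ \vee\ \neg\mathsf P\big(u_n\cup w,\ u_{j-1}\cup\{v_j\}_y\big)\Big).$$
Expand each quantifier and each connective once. With either of Wirth's δ-rules, this yields the variable-condition $\{(x,y)\}$ and a tree $\mathcal T_n$ with $n$ leaves. A leaf is closed when its two atoms are $T$-equal.

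**Corollary 5.6.** *The tree $\mathcal T_n$ can be closed by one Instantiation step. If a sequence of Instantiation steps closes $\mathcal T_n$, and its first step $\sigma$ closes at least one leaf, then $|u_n\sigma|\ge n$.*

Up to renaming, only finitely many pairs of atoms occur in the leaves of all these trees. Suppose that a closure rule offers finitely many unifiers for a leaf, depending only on its atoms and the variable-condition, up to renaming. Then this rule fails to close $\mathcal T_n$ for all large $n$, in whatever order the leaves are treated. With Skolemization, Theorem 4.5(3) provides such a rule that can close every $\mathcal T_n$ in every order.

## 6 Conclusion

Wirth's Instantiation steps remain finitely branching without loss of solutions modulo all theories of Theorem 3.3. This cannot be extended to all theories in which Skolemization is finitely branching. The extension already fails for the finitely based identities of a finite algebra with most general solutions under all constant restrictions, and raising fails there too.

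The soundness theorems of Wirth (1998) are not affected, and a prover may still solve all branches at once or postpone equations. What cannot be done in general is to express "the value of $t$ does not depend on $y$" by finitely many substitutions together with bans on single variables. A Skolem term retains this constraint. We leave open how to characterize the theories in which it can be so expressed.

## 7 The Proofs

**Proof of Theorem 3.3.** Let $\bar t$ list the variables of $X$ and $Y$ and both sides of each equation of $G$.

Consider each of the finitely many tuples $(\bar t\theta){\downarrow}$ given by (2), and rename its variables to new γ-variables. Write $x',y',l',r'$ for its components corresponding to $x,y,l,r$. Take a finite set of $T_0$-unifiers $\mu$ of
$$\{l'=r'\mid (l=r)\in G\}\ \cup\ \{y'=y\mid y\in Y\}$$
that is complete on the variables of the tuple. For each $\mu$ put $\sigma:=\{x\mapsto x'\mu\mid x\in X\}$.

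By (1), $l'$ is $T$-equal to the result of replacing each $x$ with $x'$ and each $y$ with $y'$ in $l$, and likewise for $r'$. Hence $l\sigma=_Tl'\mu=_Tr'\mu=_Tr\sigma$. We claim that those $\sigma$ which are $R$-substitutions form an update-complete set.

Let $\tau$ be a unifier. By (2), $(\bar t\tau){\downarrow}$ is $T_0$-equal to an instance of one of our tuples. By (1), the instantiating substitution solves the displayed equations. It therefore factors through some $\mu$, and we obtain $\sigma$ and $\eta$ with $(x\tau){\downarrow}=_{T_0}x\sigma\eta$ for all $x\in X$.

As $T_0$ is regular, every δ-variable of $x\sigma\eta$ occurs in $x\tau$. Hence
$$U_\sigma\circ R\subseteq U_\tau\circ R\qquad\text{and}\qquad U_\eta\circ E_\sigma\circ R\subseteq U_\tau\circ R .$$
The first inclusion makes $\sigma$ an $R$-substitution. In the weak version, the second makes $\eta$ an $R'$-substitution. In the strong version, the two together give $U_\eta\circ R'\subseteq(U_\tau\circ R)^+$, which is acyclic. **Q.e.d.**

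**Proof of Lemma 4.2.** The following identities hold in $\mathcal C$:

- (A1) a finite basis of Boolean algebra for $B$, and associativity, commutativity and idempotence of $\cup$ with unit $0$;
- (A2) $\{0\}_b=0$, $\ \{i\}_0=0$, and $\{i\}_{b\vee b'}=\{i\}_b\cup\{i\}_{b'}$;
- (A3) $[1](a,a')=a$, $\ [0](a,a')=a'$, $\ [k](a,a)=a$, and $[k](1,0)=k$;
- (A4) $f([k](a_1,a_1'),\dots,[k](a_m,a_m'))=[k](f(\bar a),f(\bar a'))$ for every operation $f$ of positive arity, switches included.

(1): By (A1) and (A2), each plain term can be brought into the stated form. To read off whether $s\in M$, set $s=\{1\}$ and all other set and item variables to $0$. To read off $p_i$, set $i=1$ and all other set and item variables to $0$. This proves uniqueness, and it uses only values from the small subalgebra.

(2): The only operations with result in $K$ are $0$, $1$, and the switch on $K$. Once $\kappa$ is fixed, all switches can be evaluated by (A3). A family $(t_\kappa)$ is realized by nested switches.

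(3): For each variable $k$ of sort $K$, induction on $t$ derives
$$t=[k]\big(t\{k\mapsto1\},\,t\{k\mapsto0\}\big)$$
from (A3) and (A4). So an identity $t=t'$ follows from the identities $t_\kappa=t'_\kappa$. If it holds in the small subalgebra, then $t_\kappa$ and $t'_\kappa$ have the same normal form for every $\kappa$. Hence it follows from (A1)–(A4). **Q.e.d.**

**Proof of Lemma 4.4.** An identity holds in $\mathcal A$ iff its four coordinates hold in $\mathcal C$. By Lemma 4.2(3), it holds in $\mathcal A$ iff it holds in the subalgebra $\{0,1\}^3\times\{\emptyset,\{1\}\}$.

Put $\pi_K(a):=\langle a,0,0,0\rangle$, and define $\pi_B,\pi_I,\pi_S$ similarly. For a term $t$ over $\mathcal C$, let $t^\circ$ be the one-sorted term obtained by replacing each variable $a^Q$ with $\pi_Q(a)$. If $t$ has sort $Q$, then $(t^\circ)^Q$ is $t$, and the other coordinates of $t^\circ$ have the value $0$. Thus the following finitely many identities hold in $\mathcal A$:

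- (P1) $a=\langle\pi_K(a),\pi_B(a),\pi_I(a),\pi_S(a)\rangle$;
- (P2) $\pi_Q(f(\bar a))=(f(\bar a)^Q)^\circ$ for each operation $f$ of $\mathcal A$ and each sort $Q$;
- (P3) $l^\circ=r^\circ$ for each identity $l=r$ in (A1)–(A4), whose distinct variables are taken to be coordinates of distinct variables.

Induction on $r$ derives $\pi_Q(r)=(r^Q)^\circ$ from (P2). In particular, $\pi_Q(t^\circ)=t^\circ$ is derivable for $t$ of sort $Q$. Consequently, the translation of every instance of (A1)–(A4) follows from an instance of (P3). So the translation of every identity of $\mathcal C$ is derivable.

If $r=r'$ holds in $\mathcal A$, we obtain $\pi_Q(r)=\pi_Q(r')$ for all $Q$, and then $r=r'$ by (P1). **Q.e.d.**

**Proof of Theorem 4.5.** We first treat problems over $\mathcal C$. Such a problem has finitely many equations, *unknowns* $X$, *constants* $Y$, and a set $Y_x\subseteq Y$ of permitted constants for each unknown $x$.

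A *solution* turns the equations into identities of $\mathcal C$ and uses no constant outside $Y_x$ in the term for $x$. Its variables outside $Y$ are its *parameters*. It subsumes whatever results from replacing its parameters with arbitrary terms. Replacing parameters with $0$ or with truth values yields a solution again.

*Claim 1: A plain problem has a finite set of plain solutions that subsume all plain solutions.*

*Proof of Claim 1.* Fix a set $J$ of new item variables, one for each item unknown. A *core* is a plain solution whose variables lie in $Y\cup J$. By Lemma 4.2(1), there are finitely many cores up to equality in $\mathcal C$. Call two cores *similar* if they agree on the item unknowns and give each set unknown the same set $M$ in its normal form.

Let $\theta_1,\dots,\theta_m$ be a similarity class. Its members differ only in Boolean functions, namely the values of the guard unknowns and the guards $p_i$, where we count a missing guard as $0$. Choose satisfiable Boolean terms $e_1,\dots,e_m$ in new guard variables such that exactly one is true under each assignment. Define $\theta$ by replacing each tuple $p^1,\dots,p^m$ of corresponding Boolean functions with $\bigvee_j(e_j\wedge p^j)$. Every assignment to the new variables turns $\theta$ into some $\theta_j$, so $\theta$ is a solution.

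Each side of a set equation is a union of set unknowns and of terms without set unknowns. Call a set $Z$ of set unknowns *balanced* if, in every set equation, $Z$ contains an unknown of the left side iff it contains an unknown of the right side. Take a new set variable $s_Z$ for each balanced $Z$. Let $\sigma$ agree with $\theta$, except that
$$x\sigma:=x\theta\ \cup\bigcup_{Z\ni x}s_Z\qquad\text{for each set unknown }x.$$
This adds the same variables to both sides of each set equation, so $\sigma$ is a solution. We obtain one $\sigma$ for each similarity class.

Now let $\tau$ be a plain solution. After renaming its parameters, we may assume that it maps the item unknowns into $Y\cup J\cup\{0\}$. Call a set or item variable *foreign* if it lies outside $Y\cup J$. Let $\tau'$ result from $\tau$ by replacing the foreign variables with $0$.

Each assignment to the guard parameters turns $\tau'$ into a core, and all these cores are similar. Take $\theta$ and $\sigma$ for their class. We can substitute Boolean functions of the guard parameters of $\tau$ for the variables of the $e_j$, so that the right core is selected under each assignment. This turns $\theta$ into $\tau'$.

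It remains to supply the foreign variables. For a foreign set variable $s$, let $Z(s)$ consist of the set unknowns $x$ such that $s$ occurs in the normal form of $x\tau$. For a foreign item variable $i$ and an assignment $\alpha$ to all guard variables involved, let $Z(i,\alpha)$ consist of those $x$ for which the guard of $i$ in $x\tau$ is true under $\alpha$.

Foreign variables enter the instantiated equations only through set unknowns. By uniqueness of normal forms, all sets $Z(s)$ and $Z(i,\alpha)$ are therefore balanced. Let $p_{i,Z}$ be the Boolean function that is true at $\alpha$ iff $Z(i,\alpha)=Z$. Substitute
$$s_Z\ \mapsto\ \bigcup_{s:\,Z(s)=Z}s\ \cup\ \bigcup_i\{i\}_{p_{i,Z}},$$
where $s$ and $i$ range over the foreign variables of $\tau$. Then $\bigcup_{Z\ni x}s_Z$ becomes exactly the foreign part of $x\tau$. Thus $\sigma$ subsumes $\tau$. *Q.e.d. (Claim 1)*

*Claim 2: A solvable problem over $\mathcal C$ has a solution that subsumes all solutions.*

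*Proof of Claim 2.* Let $Y_K$ be the set of constants of sort $K$. A *strategy* $\pi$ assigns to each unknown $x$ of sort $K$ a Boolean function of $Y_K\cap Y_x$, in such a way that the equations of sort $K$ hold. There are finitely many strategies.

For each $\pi$ we form a plain problem $G_\pi$. It has an unknown $x_\beta$ for each unknown $x$ not of sort $K$ and each assignment $\beta$ to $Y_K\cap Y_x$. The permitted constants of $x_\beta$ are $Y_x\setminus Y_K$. For each assignment $\alpha$ to $Y_K$, the problem contains a copy of every equation not of sort $K$. In this copy the switches are evaluated according to $\alpha$ and $\pi$, and each remaining unknown $x$ is replaced with $x_\beta$, where $\beta$ is the restriction of $\alpha$.

By Lemma 4.2(2), the solutions without parameters of sort $K$ correspond to the pairs of a strategy $\pi$ and a plain solution of $G_\pi$. This correspondence commutes with substituting plain terms for parameters. By Claim 1, finitely many solutions $\sigma_1,\dots,\sigma_m$ therefore subsume all solutions without parameters of sort $K$. If $m=0$ there is no solution at all, since such parameters can be replaced with $0$.

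Otherwise take new variables $k_1,\dots,k_{m-1}$ of sort $K$, and put
$$x\sigma:=[k_1]\big(x\sigma_1,\ [k_2](x\sigma_2,\ \dots\ [k_{m-1}](x\sigma_{m-1},x\sigma_m)\dots)\big).$$
Each assignment to the $k_j$ turns $\sigma$ into some $\sigma_j$, so $\sigma$ is a solution.

Let $\tau$ be any solution. Under each assignment $\omega$ to its parameters of sort $K$, it becomes $\sigma_{j(\omega)}\eta_\omega$ for some index $j(\omega)$ and some substitution $\eta_\omega$. Using nested switches on these parameters, define $\eta$ so that, under each $\omega$, it selects $\sigma_{j(\omega)}$ and agrees with $\eta_\omega$. Then $\sigma\eta$ equals $\tau$ on $X$. *Q.e.d. (Claim 2)*

(1): Split each variable and each equation of the given one-sorted problem into its four coordinates. For $(x,y)\in R$, forbid all coordinates of $y$ in all coordinates of $x$. Taking coordinates turns weak unifiers into solutions over $\mathcal C$. Conversely, $t\mapsto t^\circ$ and $\langle\cdot,\cdot,\cdot,\cdot\rangle$ turn solutions and substitutions over $\mathcal C$ into one-sorted ones. Apply Claim 2, taking the new parameters to be coordinates of new γ-variables. All constructions above are effective.

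(2): Consider each $U\subseteq Y\times X$ for which $U\circ R$ is acyclic. Apply (1) with the variable-condition $\{(x,y)\in X\times Y\mid(y,x)\notin U\}$. The finitely many results are strong unifiers of the given problem. A strong unifier $\tau$ is subsumed by the result for $U=U_\tau\cap(Y\times X)$.

(3): This follows from (1) and Theorem 3.2. **Q.e.d.**

**Proof of Lemma 5.3.** Replacing the function variables that remain after $\eta$ with the constant function $0$ preserves the hypotheses. So we assume that none remain.

Call a term an *atom* if it is a variable or has a function variable as its head. Identify two atoms if they have the same head and $T$-equal arguments. Let $\hat t$ result from $t$ by regarding its maximal atoms as variables.

Then $t=_Tt'$ implies $\hat t=_T\hat t'$. Indeed, an application of an identity strictly inside a maximal atom leaves $\hat t$ unchanged, and any other application is an application of the same identity to $\hat t$. Hence $\mathcal A$ satisfies
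$$\hat t_x=\hat t_u\cup\hat t_w.\tag{\#}$$

For $\varepsilon\in\{0,1\}$, consider the valuation in $\mathcal A$ that maps $y$ to $(0,\varepsilon,0,\emptyset)$, each $v_j$ to $(0,0,j,\emptyset)$, and all other variables to $0$. For an atom $g$, let $g_\varepsilon$ be the value of $g\eta$ under this valuation. This respects our identification of atoms.

The two valuations agree in all coordinates of sort $K$. By Lemma 4.2(2), $g_0^K=g_1^K$ for every atom $g$. Let $\kappa$ assign this common value to $g^K$. Under $\kappa$, the set coordinate of $\hat t_u$ has a normal form
$$\bigcup_{g\in M}g^S\ \cup\ \bigcup_{g\in N}\{g^I\}_{p_g},$$
where $M$ and $N$ are sets of maximal atoms of $t_u$.

Let $g\in M$. By (#) and uniqueness of normal forms, $g^S$ also occurs in the normal form of the set coordinate of $\hat t_x$ under $\kappa$. So $g$ has a representative that is a maximal atom of $t_x$. Its instance is a subterm of $t_x\eta$ and thus does not contain $y$. Consequently $g_0=g_1$.

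For $\varepsilon=0$, the set coordinate of $q_n$ is empty. Hence $g_1^S=g_0^S=\emptyset$ for all $g\in M$. For $\varepsilon=1$, the set coordinate of $q_n$ is $\{1,\dots,n\}$. All these elements must then come from the guarded singletons, each of which has at most one element. Therefore $n\le|N|\le|t_u|$. **Q.e.d.**

**Proof of Theorem 5.4.** We write unifiers of both kinds as triples $(t_x,t_u,t_w)$. If such a triple covers $\tau_n$ via $\eta$, then $y$ does not occur in $t_x\eta$. For variable-conditions this is due to the update, and for raising it is due to the restriction on instantiations. By Lemma 5.3, $|t_u|\ge n$.

Let $\mathcal F\subseteq\mathcal S$ be finite, and choose $n$ larger than $|t_u|$ for all members of $\mathcal F$. Then no member of $\mathcal F$ covers $\tau_n$.

Let $\tau$ be any unifier of the kind under consideration, and let $k$ be a γ-variable that occurs in neither $\tau$ nor $\tau_n$. Form $\rho:=[k](\tau,\tau_n)$ componentwise. Its first component does not contain $y$, and
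$$[k](a\cup b,\ a'\cup b')=_T[k](a,a')\cup[k](b,b').$$
So $\rho$ is a unifier of the same kind, and some $\sigma\in\mathcal S$ covers it via some $\eta$.

Following $\eta$ by $\{k\mapsto1\}$ or by $\{k\mapsto0\}$ introduces no δ-variables, so both compositions are still permitted. They show that $\sigma$ covers both $\tau$ and $\tau_n$. Hence $\sigma\notin\mathcal F$, and $\mathcal S\setminus\mathcal F$ covers $\tau$.

Since $(*)$ has unifiers, $\mathcal S\setminus\mathcal F$ cannot be empty. **Q.e.d.**

**Proof of Lemma 5.5.** Let $t:=x\sigma$. Call a γ-variable $v$ *inessential* if $t=_Tt\{v\mapsto0\}$. Replace all inessential variables in $t$ with $0$, and leave the other components of $\sigma$ unchanged. The result is a unifier that is $T$-equal to $\sigma$. Its update consists of pairs $(v,y)$ in which $v$ is not inessential.

Suppose that such a pair is not in $R'$. Then $\{v\mapsto y\}$ is a strong $R'$-substitution, so $t\{v\mapsto y\}$ is $T$-equal to a term without $y$. Replacing $y$ with $0$ shows that $t\{v\mapsto y\}=_Tt\{v\mapsto0\}$, because $y$ does not occur in $t$. Renaming $y$ to $v$ gives $t=_Tt\{v\mapsto0\}$, a contradiction. **Q.e.d.**

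**Proof of Corollary 5.6.** The $j$-th leaf is closed iff the equations
$$x=u_n\cup w\qquad\text{and}\qquad u_j=u_{j-1}\cup\{v_j\}_y$$
hold modulo $T$. All leaves are closed by mapping each $u_j$ to $q_j$, and $x$ and $w$ as in $\tau_n$.

Now let a closing sequence begin with $\sigma$, and let $\eta$ be the composition of its remaining steps. As $\sigma$ closes a leaf, $x\sigma=_Tu_n\sigma\cup w\sigma$. As the whole sequence closes all leaves, $u_n\sigma\eta=_Tq_n$.

By induction on the steps, the current instance of $x$ does not contain $y$, and the current variable-condition bans $y$ from all its γ-variables. So $y$ does not occur in $x\sigma\eta$, and Lemma 5.3 gives $|u_n\sigma|\ge n$. **Q.e.d.**
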